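# A Tight Margin Bound for Hierarchical Left-Stochastic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Left-stochastic decomposition (LSD) models similarities as inner products of cluster probability vectors and assigns each sample to its most probable cluster. Its fast hierarchical variant forms $k$ clusters by $k-1$ binary splits, which are linear when the model holds exactly. We determine how much of the LSD clustering any hierarchy of linear splits can recover. Suppose that each sample's largest probability exceeds its second largest by at least $\gamma\le 1/2$, and that $k\ge1/\gamma$. In the worst case, the best hierarchy with $k$ leaves recovers a fraction $\Theta\big(\sqrt{\gamma\ln(1/\gamma)}\big)$ of the samples. The hard instances have polynomially many samples and an exact LSD that is unique up to relabeling. If each split may inspect only one cluster probability, the rate is $\Theta(\sqrt\gamma)$. We also give bounds for trees with more leaves, and show that perfect recovery with $k\ge3$ leaves is always possible exactly when $\gamma>(k-2)/(3k-2)$.

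**Keywords:** clustering, non-negative matrix factorization, divisive hierarchy, margin, decision tree, lower bound

## 1. Introduction

Top-down clustering replaces one problem with $k$ clusters by $k-1$ problems with two clusters. This is attractive whenever the two-cluster problem is easy. An example is the left-stochastic decomposition of Arora, Gupta, Kapila and Fazel (2013). For a similarity matrix $K\in\mathbb R^{n\times n}$, it solves

$$
\begin{aligned}
&\underset{c>0,\ P\in[0,1]^{k\times n}}{\text{minimize}} && \|K-\tfrac1cP^TP\|_F^2\\
&\text{subject to} && P^T\mathbf 1_k=\mathbf 1_n,
\end{aligned}\tag{1}
$$

and assigns each sample to the cluster with the largest entry in its column of $P$. For $k=2$ their algorithm needs no iterations, so they apply it recursively to obtain *hierarchical LSD*. They report unexpectedly good experimental results for this variant. One may therefore ask whether it, or a version with better splits, must approximate the LSD clustering when the model is correct.

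The closest earlier results compare trees with maxima of linear functions. Daniely et al. (2012) showed that multiclass linear classifiers are strictly more expressive than $k$-leaf trees of half-spaces. They also proved an error bound near $1/2$ for balanced trees with randomly labeled leaves, in dimension much smaller than $k$. That bound does not apply to trees adapted to the data. Grigoriev et al. (1998) proved that algebraic decision trees of fixed degree need exponential size to find the maximum of $k$ real numbers. Their trees must be correct on arbitrarily close inputs. In clustering, errors on samples that are almost tied between two clusters matter little, so we exclude such samples by requiring a margin.

In this paper we find the best worst-case accuracy of a $k$-leaf hierarchy, up to absolute constants, for margin $\gamma\le1/2$ and $k\ge1/\gamma$. We know of no earlier bound of this kind. Sections 1.1 and 1.2 define the model and show that it includes hierarchical LSD. Section 2 states the bounds and constructs the hard instances. Section 3 gives trees that attain the bounds, and Section 4 lists open questions.

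### 1.1 Margins and Split Trees

Let $\Delta^k\subset\mathbb R^k$ be the probability simplex, with vertices $e_1,\dots,e_k$. For $p\in\Delta^k$, write $p_{(1)}\ge p_{(2)}\ge\cdots$ for its sorted entries.

**Margin:** The margin of $p$ is $p_{(1)}-p_{(2)}$. If it is positive, the *cluster* of $p$ is the index of its largest entry. A left-stochastic matrix $P$ *has margin $\gamma$* if all its columns have margin at least $\gamma$.

**Split tree:** A split tree is a finite binary tree with an affine function $f$ at each internal node and a label in $[k]=\{1,\dots,k\}$ at each leaf. A point $p$ moves to one child if $f(p)>0$ and to the other child otherwise. Labels may repeat. In a *coordinate tree*, each $f$ has the form $\pm(p_i-y)$.

**Accuracy:** The accuracy of a tree on $P$ is the fraction of columns that reach a leaf labeled with their cluster. We study

$$
\mathcal A(k,L,\gamma)=\inf_{P\text{ has margin }\gamma}\ \ \max_{\text{split trees with at most }L\text{ leaves}}\ \text{accuracy on }P,
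$$

where $P$ has $k$ rows and any number of columns. Define $\mathcal A_{\rm coord}$ in the same way for coordinate trees. The tree is chosen with full knowledge of $P$, so an upper bound on $\mathcal A$ applies to every rule for constructing the splits.

### 1.2 Hierarchical LSD as a Split Tree

If $K=P^TP$, then any linear combination of a sample's similarities to other samples is a linear function of its column of $P$. The splits of hierarchical LSD are thresholds of such functions.

**Proposition 1 (Hierarchical LSD)** *Let $K=P^TP$ with $P\in[0,1]^{k\times n}$ left-stochastic. Suppose that each binary split sends all tied samples to one side. Then any partition into $k$ groups produced by hierarchical LSD is induced on the columns of $P$ by a split tree with $k$ leaves. The same holds for any hierarchy whose splits assign samples to the nearer of two kernel centroids.*

The misclassification rate of these methods relative to the LSD clustering, minimized over relabelings, is therefore at least one minus the best accuracy of a $k$-leaf split tree.

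## 2. Theory

We first treat exact recovery, then state the main bounds, and finally describe the hard instances. Proofs are given in the appendices.

### 2.1 Exact Recovery

**Proposition 2 (Exact Recovery)** *Let $k\ge3$ and $0<\gamma\le1$. Then $\mathcal A(k,k,\gamma)=1$ if and only if $\gamma>(k-2)/(3k-2)$. Moreover, $\mathcal A_{\rm coord}(k,k\lceil1/\gamma\rceil,\gamma)=1$.*

With a fixed margin, a constant number of leaves per cluster thus suffices. A hierarchy that returns $k$ clusters has only one leaf per cluster.

### 2.2 Optimal Accuracy of a Hierarchy

**Theorem 3 (Margin Bound)** *There are absolute constants $c,C>0$ such that the following hold for every integer $t\ge1$ and every $0<\gamma\le1/2$.*

(a) *If $k\ge1/\gamma$, there is a left-stochastic $P$ with margin $\gamma$ and $O(\gamma^{-1}k^2\ln k)$ columns on which every split tree with at most $tk$ leaves has accuracy at most*
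$$C\sqrt{t\gamma\ln(1/\gamma)}.$$
*Up to a permutation of rows, $P$ is the unique solution of (1) for $K=P^TP$.*

(b) *If $t\gamma\le1/2$, then for every $k\ge2$,*
$$\mathcal A(k,tk,\gamma)\ge c\sqrt{t\gamma\ln\big(1/(t\gamma)\big)}.$$

*In particular, for $k\ge1/\gamma$,*
$$\mathcal A(k,k,\gamma)=\Theta\Big(\sqrt{\gamma\ln(1/\gamma)}\Big).$$

For example, there is a fixed positive margin such that, for every sufficiently large $k$, some noiseless instance makes every $k$-leaf split tree misclassify 99% of the samples. Solving (1) on the same instance classifies all of them correctly.

Where both parts apply, they also match for $t\le\gamma^{-1+\epsilon}$, up to a factor depending on $\epsilon>0$. For $k\ge1/\gamma$, part (a) shows that accuracy $1/2$ requires $t=\Omega(1/(\gamma\ln(1/\gamma)))$. This is within a logarithmic factor of what suffices for exact recovery.

### 2.3 Splits on a Single Cluster Probability

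The factor $\sqrt{\ln(1/\gamma)}$ is exactly the benefit of combining several probabilities in one split.

**Theorem 4 (Coordinate Splits)** *If $t\ge1$ is an integer, $0<t\gamma\le1/2$ and $k\ge1/\gamma$, then $\mathcal A_{\rm coord}(k,tk,\gamma)=\Theta(\sqrt{t\gamma})$.*

### 2.4 The Hard Instances

It suffices to construct a hard distribution. We sample from it and add one pure sample per cluster. The pure samples force uniqueness, in the spirit of the separability condition of Donoho and Stodden (2003).

**Lemma 5 (From Distributions to Matrices)** *Let $0<\alpha<1$, and let $\mu$ be a distribution on points of $\Delta^k$ with margin at least $\gamma>0$. Suppose that every tree in some class of split trees with at most $L$ leaves is correct with $\mu$-probability at most $\alpha$. Then there is a $P$ with margin $\gamma$ and $O(Lk\alpha^{-2}\ln(Lk/\alpha))$ columns on which all these trees have accuracy at most $3\alpha$. Up to a permutation of rows, $P$ is the unique solution of (1) for $K=P^TP$.*

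The distribution has many coordinates tied at an unknown height, one of which is then raised slightly. A split can try to cancel the height by subtracting one tied coordinate from another. It does not know which coordinates are tied, so it must combine many coordinates to have a good chance of including a tied one. We fill the remaining coordinates with heavy-tailed noise that spoils such combinations at every scale.

Fix an integer $\kappa\ge9$ and a number $q\in[1/\kappa,1/3]$. Draw the following independently:

- a set $T\subseteq[\kappa]$ that contains each index independently with probability $q$;
- a height $\theta$ uniform on $[2,3]$ and a shift $\xi$ uniform on $[0,1]$;
- variables $U_j,V_j$ uniform on $[0,1]$, for $j\in[\kappa]$.

Put $w_j=\min(1,q/U_j)$, so that $\Pr(w_j\ge y)=q/y$ for $q\le y\le1$. Define

$$
x_j=\begin{cases}\theta,&j\in T,\\ w_jV_j+q\xi,&j\notin T,\end{cases}
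\qquad x^\ell=x+qe_\ell\quad(\ell\in T).\tag{2}
$$

The vector $p^\ell=x^\ell/\|x^\ell\|_1$ belongs to cluster $\ell$. Every affine function on the simplex can be written as $a^Tp$, and $a^Tp^\ell$ has the sign of $a^Tx^\ell$. Say that $a$ *separates* if $a^Tx^\ell>0\ge a^Tx^{\ell'}$ for some $\ell,\ell'\in T$.

**Lemma 6 (Separation Is Rare)** *Let $F\subseteq[\kappa]$ have at most one element, and let $\Pr_F$ denote probability conditional on $F\subseteq T$. Let $E$ be an event determined by $T$, and let $0<u\le1$ satisfy*
$$\Pr\nolimits_F(E)\le u^2,\qquad \Pr\nolimits_F(E\mid j\in T)\le u\quad\text{for all }j\notin F.$$
*Then for every $a\in\mathbb R^\kappa$,*
$$\Pr\nolimits_F(a\text{ separates and }E\text{ occurs})\le160\,qu.$$

The factor $u$ allows us to sum over a tree without losing a factor for its depth.

**Proposition 7 (Hard Distribution)** *For $\kappa\ge9$ and $1/\kappa\le q\le1/3$, there is a distribution on points of $\Delta^\kappa$ with margin at least $1/(10\kappa\ln\kappa)$ under which every split tree with $L$ leaves is correct with probability at most*
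$$\frac{4+2560\,q^2L}{q\kappa}.$$

The logarithm in the margin comes from the total mass of the noise, since $\mathbb Ew_j=q(1+\ln(1/q))$. The next section shows that it is unavoidable. A probability vector has too little mass to be noisy at all scales, and a tree can exploit a quiet scale.

## 3. Algorithms

We describe two random trees that do not depend on the data. Both are built from *lists*. A list applies a sequence of labeled tests and returns the label of the first test passed. Its last test is replaced by a leaf with that test's label, so a list of $N$ tests has $N$ leaves.

### 3.1 Descending Thresholds

**Algorithm 1: Descending thresholds**

*Input:* a range $h>0$ and an integer $r\ge1$. Put $d=h/r$.

1. Draw $U_1,\dots,U_k$ independently and uniformly from $(0,1)$.
2. For each $i\in[k]$ and $s\in\{0,\dots,r-1\}$, form the test $p_i>d(U_i+s)$ with label $i$.
3. Return the list of these $rk$ tests in decreasing order of threshold.

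**Lemma 8 (Few Near Ties)** *Let $p$ have positive margin and $p_{(1)}\le h$. Suppose that $0<\delta\le\min(d,p_{(1)})$ and*
$$\sum_{i\ge2}\big(p_{(i)}-p_{(1)}+\delta\big)_+\le d/2.$$
*Then Algorithm 1 is correct on $p$ with probability at least $\delta/(2d)$.*

### 3.2 Thresholds Relative to a Random Reference

When many entries are close to the largest, a sparse random signed sum has a fair chance of containing exactly one of them. That sum then estimates their common height. Set

$$
g=t\gamma,\qquad \lambda=\ln(1/g),\qquad \alpha=\sqrt{g\lambda},\qquad m=\lceil1/\alpha\rceil,\qquad \delta_0=\frac1{2m^2t}.
$$

Let $\mathcal M$ be the set of powers of two in $[mt\lambda,\ m^2t/\lambda]$. There is an absolute constant $g_0>0$ such that $g\le g_0$ implies

$$
\lambda\le m\le 2/\alpha,\qquad \alpha\le gm\lambda\le1,\qquad m^2g\le\tfrac12,\qquad |\mathcal M|\ge\lambda/2.\tag{3}
$$

The last inequality holds because $\log_2(m/\lambda^2)=\lambda/(2\ln2)-O(\ln\lambda)$.

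**Algorithm 2: Random references**

*Input:* $t$ and $\gamma$ with $t\gamma\le g_0$.

1. Build $t$ independent pairs, each consisting of a gate and a list, as follows.
   - Draw $M$ uniformly from $\mathcal M$.
   - Draw independent signs $\varepsilon_1,\dots,\varepsilon_k$. Each is $+1$ with probability $1/(4M)$, $-1$ with probability $1/(4M)$, and $0$ otherwise.
   - Draw $\zeta$ uniformly from $[-41/(M\lambda),\,41/(M\lambda)]$.
   - The gate is the test $\sum_{j:\varepsilon_j=1}p_j>1/(2m\lambda)$.
   - The list consists of the tests $p_i>\sum_j\varepsilon_jp_j+\zeta$ with label $i$, for $i\in[k]$.
2. Return the tree that tries the first $t-1$ gates in order and enters the list of the first gate passed. If none is passed, it enters the last list.

This tree has $tk$ leaves. For $t=1$ it uses no gate and has exactly one leaf per cluster.

**Lemma 9 (Many Near Ties)** *Let $g\le g_0$. Suppose that $p$ has margin at least $\gamma$, that $p_{(1)}>1/(m\lambda)$, and that at least $m$ entries exceed $p_{(1)}-\delta_0$. Then Algorithm 2 is correct on $p$ with probability at least $\alpha/3600$.*

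### 3.3 Related Algorithms and Techniques

Rounding points of a simplex by random thresholds goes back at least to Kleinberg and Tardos (2002), and Algorithm 1 is a variant of that idea. Dasgupta et al. (2020) studied coordinate trees with $k$ leaves for clustering. Their criterion is the $k$-means or $k$-medians cost, whereas ours is agreement with a given clustering.

The reference in Algorithm 2 is essentially one bucket of the sketch of Charikar et al. (2002), whose error is controlled by an $\ell_2$ tail. We sum these tails using a form of Stechkin's inequality (see DeVore, 1998). The weights $1/U_j$ in (2) are familiar from precision sampling (Andoni et al., 2011). Charging a node to the leaves of its smaller subtree follows the heavy-light decomposition of Sleator and Tarjan (1983).

## 4. Conclusions, Further Discussion, and Open Questions

An exact, unique LSD with a fixed positive margin can be almost entirely missed by every $k$-leaf hierarchy of linear splits. For $k\ge1/\gamma$, no change to the linear splitting rule or to the order of splits can raise the worst-case accuracy above order $\sqrt{\gamma\ln(1/\gamma)}$. Random lists attain this order. We do not claim that hierarchical LSD itself attains it, and these worst-case results do not conflict with its reported performance on real data.

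Three questions remain. First, the two parts of Theorem 3 differ by a factor of order $\sqrt{\ln(1/\gamma)}$ when $t$ is of order $1/\gamma$. Second, we do not know the best constants for $t=1$. Third, Lemma 6 uses linearity, and it would be interesting to know whether quadratic splits change the exponent $1/2$.

## Appendix A. Proof of Proposition 1

**Proof** Let $P_S$ consist of the columns in the group being split. The two-cluster algorithm of Arora et al. (2013) takes the two leading eigenpairs $(V,\Lambda)$ of $cP_S^TP_S$, for a scalar $c>0$, and requires both eigenvalues to be positive. It forms

$$\Lambda^{1/2}V^T=\big(c\,\Lambda^{-1/2}V^TP_S^T\big)P_S .$$

It then applies the same projection, shift and rotation to every column. The resulting point $(y_1,y_2)$ is therefore an affine function of the sample's column of $P$. The final Euclidean projection onto $\Delta^2$ preserves the sign of $y_1-y_2$, and this sign determines the split.

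For centroids $z,z'$, the function $\|p-z\|_2^2-\|p-z'\|_2^2$ is also affine in $p$. ■

## Appendix B. Proof of Proposition 2

**Proof** Margin $\gamma$ implies

$$p_{(1)}\ge\frac{1+(k-1)\gamma}{k},\qquad p_{(2)}\le\frac{1-\gamma}2 .$$

If $\gamma>(k-2)/(3k-2)$, the first bound exceeds the second. The list of tests $p_i>(1-\gamma)/2$ is then always correct.

Now let $\gamma\le(k-2)/(3k-2)$. Take as samples all the points

$$p^{i,S}=\gamma e_i+\frac{1-\gamma}{|S|+1}\sum_{j\in S\cup\{i\}}e_j,\qquad i\in[k],\quad S\subseteq[k]\setminus\{i\}.$$

Each has margin at least $\gamma$, and $p^{i,\emptyset}=e_i$. A perfect tree with at most $k$ leaves uses each label exactly once. Its root therefore separates the clusters in a nonempty set $I$ from those in its nonempty complement $I'$.

Consider the points of $\Delta^k$ that are constant on $I$ and on $I'$, parametrized by their mass on $I$. Average $p^{i,I'}$ over $i\in I$, and do the same with $e_i$. By convexity, one side of the root contains the first interval below. By symmetry, the other side contains the second:

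$$\Big[\gamma+\frac{1-\gamma}{|I'|+1},\ 1\Big],\qquad\Big[0,\ 1-\gamma-\frac{1-\gamma}{|I|+1}\Big].$$

These intervals intersect, because

$$2\gamma+(1-\gamma)\Big(\frac1{|I|+1}+\frac1{|I'|+1}\Big)\le2\gamma+(1-\gamma)\Big(\frac12+\frac1k\Big)\le1 .$$

This is a contradiction.

For the last claim, list the tests $p_i>s\gamma$ for $s=\lceil1/\gamma\rceil-1,\dots,0$. At the first level where a test is passed, $p_{(1)}\le(s+1)\gamma$. Hence $p_{(2)}\le s\gamma$, and only the correct test is passed at that level. ■

## Appendix C. Proof of Theorem 3

**Proof** (a) Let $\kappa=\lfloor1/(10\gamma\ln(1/\gamma))\rfloor$, so that $\kappa\le1/\gamma\le k$. If $\kappa<\max(9,t)$, then $t\gamma\ln(1/\gamma)>1/90$, and the claim holds with $P=I_k$ and $C\ge10$. Otherwise put $q=(t\kappa)^{-1/2}$, which lies in $[1/\kappa,1/3]$.

Choose $B=\lfloor k/\kappa\rfloor$ disjoint blocks of $\kappa$ coordinates. Pick a block uniformly, draw a point on its face of $\Delta^k$ according to Proposition 7, and call the resulting distribution $\mu$. All its points have margin at least $1/(10\kappa\ln\kappa)\ge\gamma$.

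Fix a tree with at most $tk$ leaves, of which $L_b$ have labels in block $b$. If $L_b=0$, the tree is always wrong on that block. Otherwise delete the other leaves one at a time, each time replacing the deleted leaf's parent by its sibling. Every point that reached a retained leaf still reaches it. Thus Proposition 7 applies to block $b$ with $L=L_b$.

The average of the $L_b$ is at most $tk/B\le2t\kappa$. So the tree is correct with $\mu$-probability at most

$$\frac{4+5120\,q^2t\kappa}{q\kappa}=5124\sqrt{t/\kappa}=O\Big(\sqrt{t\gamma\ln(1/\gamma)}\Big).$$

If $5124\sqrt{t/\kappa}\ge1$, take $P=I_k$ again. Otherwise Lemma 5 gives the required matrix, with $O(k^2\kappa\ln k)$ columns.

(b) It suffices to find a random tree that is correct with the stated probability on each point of margin at least $\gamma$. Averaging over the columns of $P$ then gives a single tree with that accuracy.

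Suppose first that $g=t\gamma\le g_0$, and use the parameters of Section 3.2. Every such point falls into one of four cases. In the first three, the hypotheses of Lemma 8 follow from (3).

1. *$p_{(1)}\ge1/m$.* Use Algorithm 1 with $h=2$ and $r=1$. Taking $\delta=p_{(1)}$ gives success probability at least $1/(4m)\ge\alpha/8$.

2. *$p_{(1)}\le1/(m\lambda)$.* Use Algorithm 1 with $h=1/(m\lambda)$ and $r=t$. For $\delta=\gamma$ the sum in Lemma 8 vanishes. The success probability is at least $gm\lambda/2\ge\alpha/2$.

3. *$1/(m\lambda)<p_{(1)}<1/m$, and fewer than $m$ entries exceed $p_{(1)}-\delta_0$.* Use Algorithm 1 with $h=1/m$ and $r=t$. For $\delta=\delta_0$ the sum is at most $m\delta_0=d/2$. The success probability is at least $1/(4m)\ge\alpha/8$.

4. *$1/(m\lambda)<p_{(1)}<1/m$, and at least $m$ entries exceed $p_{(1)}-\delta_0$.* By Lemma 9, Algorithm 2 succeeds with probability at least $\alpha/3600$.

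Choosing one of these four random trees uniformly gives success probability at least $\alpha/14400$ on every point.

If $g_0<g\le1/2$, apply the result with the smaller margin $g_0/t$. This gives an absolute constant accuracy, which suffices after decreasing $c$. ■

## Appendix D. Proof of Theorem 4

**Proof** Write $g=t\gamma$. If $p_{(1)}\ge\sqrt g$, Lemma 8 with $(h,r,\delta)=(2,1,p_{(1)})$ gives success probability at least $\sqrt g/4$. Otherwise $(h,r,\delta)=(\sqrt g,t,\gamma)$ gives at least $\sqrt g/2$. Both trees are coordinate trees, so mixing them proves the lower bound.

For the upper bound we may assume $g<1/81$. Put $m=\lceil g^{-1/2}\rceil$, so that $k\ge1/g\ge4m$. Draw a uniform $m$-subset $T$ of $[k]$, a uniform $\ell\in T$, and $\theta$ uniform on $[1/4,1/2]$. The point

$$p^\ell=\gamma e_\ell+\frac\theta m\sum_{j\in T}e_j+\frac{1-\gamma-\theta}{k-m}\sum_{j\notin T}e_j$$

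has cluster $\ell$ and margin at least $\gamma$.

A test on coordinate $i$ can distinguish two of the points $\{p^\ell:\ell\in T\}$ only if $i\in T$ and $\theta$ lies in a fixed interval of length $m\gamma$. This has probability at most $4m^2\gamma/k$. The number of leaves reached by these $m$ points is at most one plus the number of distinguishing nodes, and each leaf is correct for at most one of the points. So the tree is correct with probability at most

$$\frac{1+4tm^2\gamma}{m}\le9\sqrt g .$$

Lemma 5 completes the proof. ■

## Appendix E. Proof of Lemma 5

**Proof** We use the following inequality of Vapnik and Chervonenkis (1971). Suppose a class of sets has at most $S(N)$ traces on any $N$ points, and $N\alpha^2\ge2$. For $N$ independent samples, the probability that some set's empirical frequency differs from its measure by more than $\alpha$ is at most $4S(2N)e^{-N\alpha^2/8}$.

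Apply this to the sets on which the trees are correct. There are at most $4^L$ tree shapes and $k^L$ labelings. Each half-space test has at most $(N+1)^{k+1}$ possible traces. Hence

$$S(N)\le(4k)^L(N+1)^{(k+1)L}.$$

For some $N=O(Lk\alpha^{-2}\ln(Lk/\alpha))$ with $N\ge k/\alpha$, there is therefore a sample on which all trees in the class have accuracy at most $2\alpha$. Append the columns $e_1,\dots,e_k$ to obtain $P$. The accuracy is now at most $3\alpha$.

The minimum of (1) is zero, so any minimizer $(c,Q)$ satisfies $Q^TQ=cP^TP$. The $k$ appended columns of $Q$ are nonzero, non-negative and pairwise orthogonal in $\mathbb R^k$. They consequently have distinct one-element supports. Since each sums to one, they are the vertices of $\Delta^k$, and $c=1$. Inner products with these columns determine every other column, so $Q$ is a row permutation of $P$. ■

## Appendix F. Proof of Lemma 6

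**Proof** All probabilities are conditional on $F\subseteq T$. If $a$ vanishes outside $F$, all the numbers $a^Tx^\ell$ have the same sign, and $a$ does not separate. Otherwise let $\varphi(z)=\min(|z|,z^2)$, and multiply $a$ by a positive scalar so that

$$q\sum_{j\notin F}\varphi(a_j)=1.\tag{4}$$

Let $G$ be the event that $q\sum_{j\in T\setminus F}\varphi(a_j)\le1/2$. By Markov's inequality,

$$\Pr(E\setminus G)\le2q\sum_{j\notin F}\varphi(a_j)\,q\Pr(E\mid j\in T)\le2qu.\tag{5}$$

*Step 1: a density bound.* Define

$$Z=\sum_{j\in T}a_j,\qquad Z'=q\sum_{j\notin T}a_j,\qquad J=\Big(\sum_{j\notin T}a_j^2w_j^2\Big)^{1/2},\qquad R=\max_{j\in T}|a_j|,$$

with $R=0$ if $T$ is empty. On $G$ we have $J>0$. Separation implies $|a^Tx|\le qR$, where

$$a^Tx=Z\theta+Z'\xi+\sum_{j\notin T}a_jw_jV_j .$$

Ball (1986) proved that every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, a linear combination of independent uniform variables on unit intervals, with coefficient vector $b\neq0$, has density at most $\sqrt2/\|b\|_2$. Therefore, on $G$,

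$$\Pr(a\text{ separates}\mid T,w)\le\frac{3qR}{\sqrt{Z^2+Z'^2+J^2}}.\tag{6}$$

*Step 2: the numerator.* Let

$$S=\sum_{j\notin F}a_j(\mathbf 1_{j\in T}-q),$$

and let $S_0$ be the part of this sum with $|a_j|\le1$. Put

$$Y=\sum_{j\in T\setminus F,\ |a_j|>1}|a_j|,\qquad W=|S_0|+Y+1 .$$

By (4), $|S|\le W$. Also $|a_j|\le W$ for every $j\in T\setminus F$. If $F=\{\ell\}$, then $S=(1-q)(Z-a_\ell)-Z'$, which gives $|a_\ell|\le|Z|+2|Z'|+2W$. Thus $R\le|Z|+2|Z'|+2W$ in all cases, and the right side of (6) is at most

$$3q\,(3+2W/J).\tag{7}$$

By (4), $\mathbb ES_0^2\le1$, so the Cauchy–Schwarz inequality gives $\mathbb E[|S_0|\mathbf 1_E]\le u$. Moreover,

$$\mathbb E[Y\mathbf 1_E]=\sum_{j\notin F,\ |a_j|>1}|a_j|\,q\Pr(E\mid j\in T)\le u .$$

Together with $\Pr(E)\le u$, these bounds give

$$\mathbb E[W\mathbf 1_E]\le3u.\tag{8}$$

*Step 3: the denominator.* Fix a set $T$ for which $G$ holds, so that $q\sum_{j\notin T}\varphi(a_j)\ge1/2$. We claim that for $s\ge1$,

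$$\Pr(1/J\ge s\mid T)\le e^{1-s/4}.\tag{9}$$

If $s|a_j|>1/q$ for some $j\notin T$, then $sJ>1$ surely, because $w_j\ge q$. Otherwise each $z=s|a_j|$ with $j\notin T$ satisfies

$$\mathbb E\min(1,z^2w_j^2)\ge q\varphi(z)\ge sq\,\varphi(a_j).$$

For $z\le1$ the first inequality follows from $\Pr(w_j=1)=q$. For $1\le z\le1/q$ it follows from $\Pr(w_j\ge1/z)=qz$. Since $e^{-y}\le1-\frac12\min(1,y)$ for $y\ge0$, independence gives

$$\Pr(s^2J^2\le1\mid T)\le e\prod_{j\notin T}\mathbb Ee^{-s^2a_j^2w_j^2}\le e\cdot\exp\Big(-\frac{sq}2\sum_{j\notin T}\varphi(a_j)\Big).$$

This proves (9). Integrating,

$$\mathbb E[1/J\mid T]\le4+\int_4^\infty e^{1-s/4}\,ds=8.\tag{10}$$

The events $E,G$ and the variable $W$ are determined by $T$. Combining (5), (7), (8) and (10), the probability in the lemma is at most

$$2qu+3q\,(3u+2\cdot8\cdot3u)=155\,qu .\qquad■$$

## Appendix G. Proof of Proposition 7

**Proof** Fix a tree with $L$ leaves. Let $X$ be the number of $\ell\in T$ for which $p^\ell$ reaches a leaf labeled $\ell$. We first show that

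$$\mathbb EX\le2+1280\,q^2L.\tag{11}$$

Mark these $X$ distinct leaves. Call a node *critical* if both of its subtrees contain a marked leaf and together they contain at least three. When $X\ge1$, exactly $X-1$ nodes have a marked leaf in both subtrees. At most $X/2$ of them have only two marked leaves below them, since those pairs are disjoint. Hence

$$X\le2+2\,\#\{\text{critical nodes}\}.\tag{12}$$

The linear function at a critical node separates. For an internal node $v$, let $n_v$ be the number of leaves below it. Let $n'_v$ be the number in its smaller subtree, with ties broken in a fixed way.

*Nodes with $n'_v\ge1/q$.* The minimal subtrees with at least $1/q$ leaves are disjoint, so there are at most $qL$ of them. Each node under consideration has one of them on each side. There are therefore at most $qL$ such nodes. Apply Lemma 6 with $F=\emptyset$, $u=1$ and $E$ the sure event. The expected number of these nodes that are critical is at most $160q^2L$.

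*Nodes with $n'_v<1/q$.* If $v$ is critical, some leaf in its smaller subtree has a label $\ell\in T$. In addition, $T$ contains at least two labels other than $\ell$ that occur below $v$. Call this second event $E$. By a union bound, it satisfies the hypotheses of Lemma 6 with $F=\{\ell\}$ and $u=\min(1,qn_v)$. Since $\Pr(\ell\in T)=q$,

$$\Pr(v\text{ is critical})\le160\,q^2\,n'_v\min(1,qn_v).$$

Charge $\min(1,qn_v)$ to each leaf in the smaller subtree of $v$. Let $v_1,\dots,v_r$ be the nodes that charge a given leaf, listed from bottom to top. For $i<r$,

$$n_{v_i}\le n'_{v_{i+1}}<1/q\qquad\text{and}\qquad n_{v_i}\le n_{v_{i+1}}/2 .$$

The charges from $v_1,\dots,v_{r-1}$ thus sum to at most $2$, and the total charge on the leaf is at most $3$. The expected number of critical nodes of this kind is at most $480q^2L$. With (12), this proves (11).

Now draw $\ell$ uniformly from $[\kappa]$, draw (2) conditional on $\ell\in T$, and output $p^\ell$. The tree is correct with probability

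$$\frac1\kappa\sum_\ell\Pr(p^\ell\text{ receives label }\ell\mid\ell\in T)=\frac{\mathbb EX}{q\kappa}.$$

It remains to enforce the margin. Coordinate $\ell$ of $x^\ell$ equals $\theta+q$, and all other coordinates are at most $\theta$. Using $q\kappa\ge1$ and $\kappa\ge9$,

$$\mathbb E\|x^\ell\|_1\le3+q+\kappa\Big(3q+\frac{q(1+\ln(1/q))}2+\frac q2\Big)\le q\kappa\Big(8+\frac{\ln\kappa}2\Big)\le5q\kappa\ln\kappa .$$

Condition on the event $\|x^\ell\|_1\le10q\kappa\ln\kappa$, which has probability at least $1/2$. The margin of $p^\ell$ is then at least $1/(10\kappa\ln\kappa)$, and the success probability of every tree at most doubles. ■

## Appendix H. Proof of Lemma 8

**Proof** Relabel the coordinates so that $p_1$ is the largest. Let $y_i$ be the largest point of $d(U_i+\mathbb Z)$ strictly below $p_i$. The $y_i$ are independent, and $y_i$ is uniform on $[p_i-d,p_i)$. If $y_i>0$, it is the highest threshold that coordinate $i$ passes, because $p_i\le h$. Otherwise coordinate $i$ passes no threshold.

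The event $y_1>p_1-\delta$ has probability $\delta/d$ and implies $y_1>0$. Independently of it, the event that $y_i\le p_1-\delta$ for all $i\ne1$ has probability at least

$$1-\frac1d\sum_{i\ne1}(p_i-p_1+\delta)_+\ge\frac12 .$$

When both events occur, the list returns label $1$. ■

## Appendix I. Proof of Lemma 9

**Proof** Relabel the coordinates so that $p_1\ge p_2\ge\cdots$, and put $p_j=0$ for $j>k$. Given $M$, the tail $\sum_{j>M}\varepsilon_jp_j$ has mean zero and variance

$$\sigma_M^2=\frac1{2M}\sum_{j>M}p_j^2 .$$

*At least half the scales have small noise.* Let $M$ and $N$ range over $1,2,4,\dots$. We have $\sum_{N<j\le2N}p_j^2\le Np_N^2$ and $\sum_NNp_N\le2$. Therefore

$$\sum_MM\sigma_M\le\sum_M\sqrt{M/2}\sum_{N\ge M}\sqrt N\,p_N\le(\sqrt2+1)\sum_NNp_N<5 .$$

Fewer than $\lambda/4$ scales can have $M\sigma_M>20/\lambda$. By (3), at least half of the $M\in\mathcal M$ satisfy $\sigma_M\le20/(M\lambda)$.

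*One gate and list.* Fix such an $M$. Consider the event that exactly one sign with index at most $M$ is nonzero, that it equals $+1$, and that its index is at most $m$. This event has probability at least

$$\frac m{4M}\Big(1-\frac1{2M}\Big)^{M-1}\ge\frac m{8M}.$$

Independently, by Chebyshev's inequality, the tail has absolute value at most $40/(M\lambda)$ with probability at least $3/4$.

Suppose that both events occur. The gate is passed, because $p_m>p_1-\delta_0>1/(2m\lambda)$. By (3) and $M\le m^2t/\lambda$, both $\delta_0$ and $\gamma$ are at most $1/(2M\lambda)$. Hence every point of $(p_1-\gamma,p_1)$ is within $41/(M\lambda)$ of $\sum_j\varepsilon_jp_j$. The threshold $\sum_j\varepsilon_jp_j+\zeta$ therefore falls in this interval with probability $\gamma M\lambda/82$. In that case only $p_1$ exceeds it.

So a single pair has its gate passed and its list correct with probability at least

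$$\frac12\cdot\frac m{8M}\cdot\frac34\cdot\frac{\gamma M\lambda}{82}\ge\frac{\gamma m\lambda}{1800}.$$

*All $t$ pairs.* For every $M\in\mathcal M$, Markov's inequality bounds the probability of passing a gate by $m\lambda/(2M)\le1/(2t)$. For each pair, all earlier gates thus fail with probability at least $1/2$, independently of that pair. The $t$ events that all earlier gates fail, the current gate is passed and the current list is correct are disjoint. The tree is therefore correct with probability at least

$$\frac{t\gamma m\lambda}{3600}\ge\frac\alpha{3600}.\qquad■$$
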